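# A SHORT PROOF OF THE CONVERGENCE OF NEWTON'S METHOD UNDER LIPSCHITZ AND CENTER-LIPSCHITZ CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Argyros gives convergence of Newton's method in a Banach space, with error bounds and uniqueness balls, when the derivative satisfies a Lipschitz and a center-Lipschitz condition, a scalar majorizing sequence stays below the reciprocal of the center-Lipschitz constant, and a suitable ball lies in the domain. We give a short proof of the whole theorem that uses no integrals. One inequality, obtained by traversing a segment from both ends at once, yields the residual estimate and both uniqueness statements. The rest is a single induction. For a positive center-Lipschitz constant, we also show that the hypothesis on the majorizing sequence is equivalent to a known explicit condition.

*Mathematics Subject Classification*: 65J15, 65H10, 49M15.

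*Key words and phrases*: Newton's method, Banach space, majorizing sequence, center-Lipschitz condition, mean value inequality.

## 1. Introduction

Let $X,Y$ be Banach spaces, let $D\subseteq X$ be open, and let $F\colon D\to Y$ be Fréchet-differentiable. We seek a solution $x^*$ of

$$F(x)=0 \tag{1}$$

as the limit of Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\quad(n\ge0). \tag{2}$$

Throughout, $x_0\in D$ is a point at which $F'(x_0)$ has a bounded inverse. The open and closed balls of radius $r$ about $x_0$ are written $U(x_0,r)$ and $\overline U(x_0,r)$. For constants $\ell,\ell_0,\eta\ge0$ we consider the conditions

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le\ell\|x-y\|\quad(x,y\in D), \tag{3}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le\ell_0\|x-x_0\|\quad(x\in D), \tag{4}$$

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta. \tag{5}$$

The Newton–Kantorovich theorem [9] concerns the case $\ell_0=\ell$, $2\ell\eta\le1$. Short or simplified proofs of it are due to Ortega [10], Ferreira and Svaiter [8], and Argyros and Ren [4]. Ciarlet and Mardare [5] give a detailed account of the classical argument.

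Argyros [1], [2] exploited the fact that $\ell_0$ may be smaller than $\ell$. Our subject is his Theorem 1 in [2]. The proof given there estimates the residual by a vector-valued integral and carries a chain of nested balls through the induction. It obtains uniqueness by inverting an operator-valued integral of $F'$.

We prove that theorem in full (Theorem 1 below) from two textbook facts:

- *The mean value inequality* [7, (8.5.2)]. If $\varphi\colon[0,1]\to X$ is differentiable and $\|\varphi'(\theta)\|\le M$ for all $\theta$, then $\|\varphi(1)-\varphi(0)\|\le M$.
- *The Banach lemma* [9]. If $A$ is a bounded linear operator on $X$ and $\|I-A\|\le c<1$, then $A$ is invertible and $\|A^{-1}\|\le1/(1-c)$.

The induction against a scalar sequence is the classical one of Kantorovich and Ortega, and the use of (4) to bound the inverses is Argyros's. The inequality in Lemma 1 is also known. Dennis and Schnabel [6, Lemma 4.1.15] state it for continuously differentiable maps in finite dimensions, where it is usually proved by integration. What we contribute is the arrangement in which this inequality does all the nonlinear work, and its derivation from the constant-bound mean value inequality. The derivation uses the old device of pairing $\theta$ with $1-\theta$, familiar from arithmetic progressions and the Hermite–Hadamard inequality. Remark 2 lists the steps saved.

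## 2. Semilocal convergence of Newton's method

Following [2], define

$$t_0=0,\qquad t_1=\eta,\qquad t_{n+2}=t_{n+1}+\frac{\ell(t_{n+1}-t_n)^2}{2(1-\ell_0t_{n+1})}\quad(n\ge0), \tag{6}$$

and consider the hypothesis

$$\ell_0t_n<1\quad\text{for all }n\ge0. \tag{7}$$

Under (7) the sequence $\{t_n\}$ is nondecreasing, and we write $t^*$ for its limit. If $\ell_0>0$, then $t^*\le1/\ell_0$.

We need one auxiliary estimate.

**LEMMA 1.** *Let $f\colon D\to X$ be Fréchet-differentiable, and let $D$ contain the segment $[x,y]$ and the point $z$. Suppose that, for some $k\ge0$, we have $\|f'(u)-f'(z)\|\le k\|u-z\|$ for all $u\in[x,y]$. Then*

$$\|f(y)-f(x)-f'(z)(y-x)\|\le\frac k2\,(\|x-z\|+\|y-z\|)\,\|y-x\|. \tag{8}$$

*Proof.* Put $h=y-x$. For $\theta\in[0,1]$ let

$$p=x+\theta h,\qquad q=y-\theta h,\qquad \varphi(\theta)=f(p)-f(q)-2\theta f'(z)h.$$

Then $\varphi'(\theta)=[f'(p)-f'(z)]h+[f'(q)-f'(z)]h$. Since $p=(1-\theta)x+\theta y$ and $q=\theta x+(1-\theta)y$, the triangle inequality gives

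$$\|\varphi'(\theta)\|\le k(\|p-z\|+\|q-z\|)\|h\|\le k(\|x-z\|+\|y-z\|)\|h\|.$$

This bound does not depend on $\theta$, and $\varphi(1)-\varphi(0)=2[f(y)-f(x)-f'(z)h]$. The mean value inequality gives (8). ∎

We can now state and prove the main theorem.

**THEOREM 1** (Argyros [2]). *Assume (3), (4), (5) and (7). Assume also that $t^*<\infty$, which is automatic if $\ell_0>0$, and that*

$$\overline U(x_0,t^*)\subseteq D. \tag{9}$$

*Then the iterates (2) exist, lie in $\overline U(x_0,t^*)$, and converge to a solution $x^*\in\overline U(x_0,t^*)$ of (1). For every $n\ge0$,*

$$\|x_{n+2}-x_{n+1}\|\le\frac{\ell\|x_{n+1}-x_n\|^2}{2(1-\ell_0\|x_{n+1}-x_0\|)}\le t_{n+2}-t_{n+1}, \tag{10}$$

$$\|x_n-x^*\|\le t^*-t_n. \tag{11}$$

*Moreover, (1) has no other solution*

(a) *in $\overline U(x_0,t^*)$, if $\ell_0t^*<1$;*

(b) *in $U(x_0,R)$, if $R>t^*$, $U(x_0,R)\subseteq D$ and $\ell_0(t^*+R)\le2$.*

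*Proof.* The map $f=F'(x_0)^{-1}F$ has the same zeros and the same Newton iterates as $F$, and $f'(x_0)=I$. We show by induction on $m$ that $x_0,\dots,x_m$ exist and

$$\|x_j-x_i\|\le t_j-t_i\quad(0\le i\le j\le m). \tag{12}$$

For $m=1$ this is (5). Suppose it holds for $m=n+1$. Taking $i=0$ shows that $x_n$ and $x_{n+1}$, and hence the segment joining them, lie in the ball (9). As $f(x_n)+f'(x_n)(x_{n+1}-x_n)=0$, condition (3) and Lemma 1 with $x=z=x_n$, $y=x_{n+1}$, $k=\ell$ give

$$\|f(x_{n+1})\|\le\frac\ell2\|x_{n+1}-x_n\|^2. \tag{13}$$

By (4), (12) and (7),

$$\|I-f'(x_{n+1})\|\le\ell_0\|x_{n+1}-x_0\|\le\ell_0t_{n+1}<1.$$

So $x_{n+2}$ exists by the Banach lemma, whose norm bound together with (13) is the first inequality in (10). The second follows from (12) and (6). Now (10) and the triangle inequality extend (12) to $m=n+2$.

Since $\{t_n\}$ converges, (12) makes $\{x_n\}$ a Cauchy sequence. Call its limit $x^*$. Letting $j\to\infty$ in (12) gives (11), and in particular $x^*\in\overline U(x_0,t^*)$. Letting $n\to\infty$ in (13) gives $f(x^*)=0$.

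Finally, let $y$ be a zero of $f$ in the ball of (a) or (b). In either case $[x^*,y]\subseteq D$ and

$$c:=\frac{\ell_0}{2}(\|x^*-x_0\|+\|y-x_0\|)<1.$$

By (4), Lemma 1 applies with $x=x^*$, $z=x_0$, $k=\ell_0$. It reads $\|y-x^*\|\le c\|y-x^*\|$, so $y=x^*$. ∎

**REMARK 1.** Theorem 1 of [2] assumes $\ell_0>0$ and $\overline U(x_0,1/\ell_0)\subseteq D$, which imply (9). The variants in [2, Remark 5] are also covered. One of them assumes only (9). In the other, $\ell_0=0$ and $\ell\eta<2$. Then (6) gives $t_{n+1}-t_n\le(\ell\eta/2)^n\eta$, so $t^*<\infty$.

**REMARK 2.** (a) In comparison with [2], Lemma 1 replaces both integral representations, and uniqueness needs neither an averaged derivative nor a second use of the Banach lemma. The nested balls are gone as well. The single statement (12) locates the iterates, bounds the steps, and gives the Cauchy property and (11).

(b) The proofs for $\ell_0=\ell$ in [5] and [8] also integrate, in [8] after a reduction to scalars by the Hahn–Banach theorem. In [8], uniqueness takes a second induction along the Newton sequence and a further argument for the larger ball. That work also yields Q-convergence rates and uniqueness in the borderline case $2\ell\eta=1$, which are not part of Theorem 1.

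The next remark is not used in the proof above. It shows how to check the hypothesis (7).

**REMARK 3.** *Let $\ell_0>0$. Then (7) holds if and only if*

$$\ell_0\eta<1\quad\text{and}\quad\ell\eta\le2(1-\ell_0\eta)^2. \tag{14}$$

*In that case, $\ell_0t^*<1$ if and only if the second inequality is strict.*

The first inequality is (7) for $n=1$, so we may assume it. The function

$$\rho(a)=\frac{\ell a}{2(1-\ell_0a)^2}$$

is nondecreasing on $[0,1/\ell_0)$, and the second inequality says that $\rho(\eta)\le1$. As long as $\ell_0t_n<1$, put $a_n=(t_{n+1}-t_n)/(1-\ell_0t_n)\ge0$. Then $a_0=\eta$ and

$$1-\ell_0t_{n+1}=(1-\ell_0t_n)(1-\ell_0a_n). \tag{15}$$

Thus $\ell_0t_{n+1}<1$ exactly when $\ell_0a_n<1$, and then (6) and (15) give

$$a_{n+1}=\rho(a_n)\,a_n. \tag{16}$$

If $\rho(\eta)\le1$, induction gives $a_n\le\rho(\eta)^n\eta\le\eta$, so (7) holds. If $\rho(\eta)>1$ and (7) held, induction would give $1/\ell_0>a_n\ge\rho(\eta)^n\eta\to\infty$, which is impossible.

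Under (14), formula (15) gives $1-\ell_0t^*=\prod_{n\ge0}(1-\ell_0a_n)$. If $\rho(\eta)<1$, then $\sum a_n<\infty$ and the product is positive. If $\rho(\eta)=1$, then $a_n=\eta>0$ for all $n$ and the product is zero. This proves the assertion.

For $\ell_0=\ell$, (16) is Kantorovich's classical recurrence [9]. Solving the quadratic inequality turns (14) into

$$\bigl(\ell+4\ell_0+\sqrt{\ell^2+8\ell_0\ell}\,\bigr)\eta\le4\qquad(\ell>0).$$

This is a known sufficient condition; see [3]. It is also what condition (20) of [2] becomes for $\delta=\delta_0$. We have not seen its necessity for (7) stated before.

We close with a cubic equation of the type used in [1], [2].

**EXAMPLE 1.** Let $X=Y=\mathbb R$, $D=(1/2,3/2)$, $x_0=1$ and $F(x)=x^3-9/20$. Since $F'(x_0)^{-1}F'(x)=x^2$, we may take

$$\ell=3,\qquad\ell_0=5/2,\qquad\eta=11/60.$$

The Newton–Kantorovich condition fails, as $2\ell\eta=11/10$. However, $\ell_0\eta=11/24<1$ and

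$$\ell\eta=\frac{11}{20}<\frac{169}{288}=2(1-\ell_0\eta)^2.$$

By Remark 3, condition (7) holds and $t^*<2/5$, so (9) holds too. By Theorem 1 with $R=2/5$, the iterates converge to the only solution in $U(1,2/5)$, namely $x^*=(9/20)^{1/3}\approx0.766$.
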